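# Capacity of Linear Truth Encodings: How Many Facts Can One Layer Check?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the toy transformer of Ravfogel et al. (2025), a true statement shortens the residual stream. Layer normalization turns this into both a linear truth direction and a more confident next prediction. Their proofs give every token its own coordinate. We ask how many facts $N$ the mechanism supports when tokens share $d$ dimensions. For one layer with one softmax head, frozen Gaussian token embeddings and otherwise arbitrary weights, we determine the limit of the optimal loss exactly. It depends on $N$ and $d$ only through $\sqrt{d/2N}\,\log N$, so the benefit of tracking truth disappears at $N\asymp d\log^2 d$. The truth direction itself lasts almost quadratically longer: it can separate all true from all false statements up to $N\asymp d^2/\log d$. Between these scales, a one-layer model can encode truth perfectly, yet no choice of its weights gains more than a vanishing amount from it. A second layer recovers the whole benefit.

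## 1 Introduction

Linear probes can often tell from a language model's hidden states whether a statement is true (Azaria and Mitchell, 2023; Marks and Tegmark, 2024). Ravfogel et al. (2025) explain this through the *Truth Co-occurrence Hypothesis*: neighboring statements tend to share a truth value, so checking one helps to predict the next. In their one-layer model, the contributions of a subject and its correct attribute partly cancel. Normalization then *separates* true from false contexts linearly, and it *sharpens* the prediction after a true context.

With orthogonal embeddings these two effects come together. Language models, however, store many more facts than they have dimensions. **Do separation and sharpening have the same capacity?** We show that they do not.

For *sharpening*, we find the exact limiting loss (Theorem 1). A one-layer model can collect the whole benefit of knowing the truth value when $N\ll d\log^2 d$, and none of it when $N\gg d\log^2 d$. An explicit curve joins the two regimes. The lower bound on the loss holds for all weights, including token-dependent attention and a free unembedding. It is far stronger than parameter counting suggests, since the value matrix alone has $d^2$ entries.

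For *separation*, order $d^2/\log d$ facts can be handled without a single error (Theorem 2). A probe can place its threshold inside a tiny gap between the two classes, whereas the model needs a gap large enough to change its softmax. A second layer can amplify the gap (Theorem 3).

## 2 Related work

The closest work is Ravfogel et al. (2025). We take from it the data distribution, the architecture, the cancellation mechanism, and the use of a positional embedding as the truth direction. It treats dense embeddings empirically and proves no capacity bound. Stolfo et al. (2024) showed that pretrained models regulate confidence through the final normalization, and Ni et al. (2024) study the expressive power of stacked normalizations. Gaps between what probes read and what models express have been observed empirically (Orgad et al., 2025; Goel et al., 2026).

The capacity results we know of concern *recall*. Nichani et al. (2025) store a number of facts nearly linear in the parameter count. For a linear memory with Gaussian embeddings and unembeddings, Barnfield et al. (2026) prove the sharp threshold $d^2=2N\log N$, also predicted by Giorlandino et al. (2026). Ravfogel et al. (2026) reduce the dimension further by learning the embeddings. We show that acting on the truth of a statement has a much smaller threshold, and we find its constant and transition profile.

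Our proofs borrow several ideas. A normalized margin is written as a Gaussian average of halfspaces, as in PAC-Bayes analysis (Langford and Shawe-Taylor, 2002). Grid cells are counted as in tame geometry (Yomdin and Comte, 2004). Extreme eigenvalues are bounded by Gordon's (1985) inequality. Our construction is a spectral filter of the correlation matrix memory of Kohonen (1972).

## 3 The Value of the Truth Bit

**Data format.** There are $N$ subjects, $N$ further tokens called attributes, and a bijection $g$ from subjects to attributes. Fix $\rho\in(0,1)$. An example is a sequence $x\,y\,x'\,y'$ with independent uniform subjects $x,x'$. With probability $\rho$ it is *true*, meaning that $y=g(x)$ and $y'=g(x')$. Otherwise it is *false*, and $y,y'$ are independent uniform attributes.

**Excess loss.** Let $\mathcal L$ be a model's population cross-entropy on $y'$, in nats. An oracle that is told the truth value has loss $(1-\rho)\log N$. We study

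$$\mathcal E=\mathcal L-(1-\rho)\log N .$$

The best predictor that ignores $(x,y)$ has $\mathcal E=H_2(\rho)+o(1)$, where $H_2$ is the binary entropy (Ravfogel et al., 2025). Thus $H_2(\rho)-\mathcal E$ measures what a model gains by checking the first statement.

## 4 Analysis on a Toy Model

**Setup.** The $2N$ token embeddings $e_z\sim\mathcal N(0,I_d)$ are independent and frozen. For $(z_1,z_2,z_3)=(x,y,x')$, put $h_t=e_{z_t}+p_t$ and

$$\pi=\operatorname{softmax}\big((h_t^\top Kh_3)_{t\le3}\big),\qquad v=h_3+W\sum_{t\le3}\pi_th_t,\qquad F(x,y,x')=U\,\mathsf N(v). \tag{1}$$

Here $\mathsf N(v)=v/\|v\|$, $\mathsf N(0)=0$, and $F$ is the vector of logits. The weights $p_t\in\mathbb R^d$, $K,W\in\mathbb R^{d\times d}$ and $U\in\mathbb R^{2N\times d}$ are unrestricted and may depend on the embeddings. A temperature or an RMSNorm gain can be absorbed into $U$. Uniform attention is the case $K=0$. We write *whp* for "with probability tending to one over the embeddings as $N\to\infty$".

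**Capacity of the sharpening mechanism.** Let $\phi(s)=\log(1+e^s)$, and define

$$R_\rho(\kappa)=\min_{s\in\mathbb R}\big\{\rho\,\phi(-s-\kappa)+(1-\rho)\,\phi(s)\big\}.$$

This is the best logistic loss of a classifier whose scores on the two classes differ by $\kappa$. It decreases continuously and strictly from $R_\rho(0)=H_2(\rho)$ to $R_\rho(\infty)=0$. For example, $R_{1/2}(\kappa)=\log(1+e^{-\kappa/2})$.

**Theorem 1 (Optimal loss of one layer).** *Let $N\to\infty$ with $d/\log^3N\to\infty$ and*

$$\sqrt{\frac d{2N}}\,\log N\longrightarrow\kappa\in[0,\infty].$$

*Then the infimum of $\mathcal E$ over all weights in (1) converges in probability to $R_\rho(\kappa)$.*

The proof is in Appendices A.1–A.6. For $0<\kappa<\infty$, the theorem says that one layer supports $(1+o(1))\,d\log^2d/(2\kappa^2)$ facts at excess loss $R_\rho(\kappa)$.

**Structure of the value matrix.** The constant has a simple informal explanation. True pairs differ from random pairs through the matrix

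$$\Sigma=\frac1{2N}\sum_x\big(e_xe_{g(x)}^\top+e_{g(x)}e_x^\top\big).$$

For $d\ll N$, its smallest eigenvalue is about $-\sqrt{2d/N}$. A value matrix that reads the bottom eigenvectors makes true contexts shorter by a fraction $\sqrt{d/2N}$. The logit of $g(x')$ must be about $\log N$ to compete with $N$ alternatives, so it rises by $\kappa$. Our construction works in this way. It attends equally to $x$ and $y$, which is the pattern Ravfogel et al. (2025) found in their trained one-layer model. Most of the proof goes into showing that no other weights do better.

**Linear separation without sharpening.** The same construction keeps its truth direction far beyond this threshold.

**Theorem 2 (Linear truth direction).** *There is an absolute constant $C_0$ such that, if $d^2\ge C_0N\log N$, then whp some model (1) has both of the following properties.*

1. *On every prefix $(x,y,x')$, the unique largest logit is that of $g(x')$.*
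2. *For one threshold $b$ and all prefixes, $\langle p_3,\mathsf N(v)\rangle>b$ if and only if $y=g(x)$.*

*If also $N/(d\log^2d)\to\infty$, this model can be chosen with $\mathcal E=H_2(\rho)+o(1)$, which is optimal up to $o(1)$.*

The proof is in Appendix A.7. In the last regime, the model recalls every fact and linearly encodes the truth of every statement. Asymptotically, neither it nor any other model (1) predicts better than one that never reads the first statement.

**Additional layers.** A two-layer model first computes $X_t=\mathsf N(v_t)$ at each position $t$, with $v_t$ as in (1) but using $h_t$ in place of $h_3$ and attending to positions at most $t$. It then applies (1) to the inputs $X_1,X_2,X_3$, with new matrices $K',W'$.

**Theorem 3 (A second layer restores sharpening).** *If $d^2\ge C_0N\log N$, then whp some two-layer model has $\mathcal E=o(1)$.*

The proof is in Appendix A.8.

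## 5 Discussion and Limitations

The entropy $H_2(\rho)$ is an incentive offered by the data, and our results show that an architecture may be able to represent truth while unable to collect that incentive. They suggest two predictions for trained one-layer models with frozen embeddings. The response to false context should fade near $N\asymp d\log^2d$ while recall stays intact, and added depth should restore it.

The theorems concern optimal weights. We do not analyze gradient descent or report experiments. The error terms in our lower bound decay slowly, so the limiting curve need not be accurate at small sizes. The constructions use large weights and a free unembedding, have small margins, and optimize only the loss on $y'$. The lower bound remains valid under any restriction of the weights. We do not claim that $d^2/\log d$ is the exact order in Theorems 2 and 3.

Frozen embeddings are essential: learned ones can satisfy $e_{g(x)}=-e_x$, so that true pairs cancel exactly. Ravfogel et al. (2025) observe such a tendency along the leading principal component. Like their toy model, (1) has one head, no MLP and no output bias. Their fully trained model has an output bias, which our lower bound does not cover.

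## 6 Conclusion

We determined the limiting optimal loss of a one-layer transformer with random embeddings under truth co-occurrence. One layer can use the truth of order $d\log^2d$ facts, although it can linearly encode the truth of order $d^2/\log d$. Two layers can use it at the larger scale.

## References

- A. Azaria and T. Mitchell. The internal state of an LLM knows when it's lying. *Findings of EMNLP*, 2023.
- N. Barnfield, J. Kim, E. Nichani, J. D. Lee and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- A. Giorlandino, S. Goldt and A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.
- J. Goel, I. Bandyopadhyay and J. Shenk. The knowing-saying gap: When probes see errors that confidence misses. arXiv:2608.07528, 2026.
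- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- T. Kohonen. Correlation matrix memories. *IEEE Trans. Computers* C-21, 1972.
- J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NIPS*, 2002.
- S. Marks and M. Tegmark. The geometry of truth. *COLM*, 2024.
- Y. Ni, Y. Guo, J. Jia and L. Huang. On the nonlinearity of layer normalization. arXiv:2406.01255, 2024.
- E. Nichani, J. D. Lee and A. Bietti. Understanding factual recall in transformers via associative memories. *ICLR*, 2025.
- H. Orgad et al. LLMs know more than they show. *ICLR*, 2025.
- S. Ravfogel, G. Yehudai, T. Linzen, J. Bruna and A. Bietti. Emergence of linear truth encodings in language models. *NeurIPS*, 2025. arXiv:2510.15804.
- S. Ravfogel, G. Yehudai, J. Bruna and A. Bietti. Geometric factual recall in transformers. arXiv:2605.12426, 2026.
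- A. Stolfo et al. Confidence regulation neurons in language models. *NeurIPS*, 2024.
- C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

# Appendix

## A Theoretical analysis

Put $L=\log(N-1)$. Let $e_i$ embed subject $i$ and let $f_i$ embed $g(i)$. For a function $\chi(e,f)$, write

$$\mathbb T\chi=\frac1N\sum_i\chi(e_i,f_i),\qquad \mathbb F\chi=\frac1{N^2}\sum_{i,j}\chi(e_i,f_j),$$

and let $\mathbb G\chi$ be its mean over independent standard Gaussian $e,f$. For matrices, $\|\cdot\|$ is the operator norm. Constants $c,C>0$ may change between lines. In the lower bound, they and all $o(\cdot)$ terms are uniform over the weights.

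### A.1 Reduction to a probe with a fixed threshold

A *readout* is a function $r(e,f)=\langle w,\mathsf N(v)\rangle$, where

$$v=W(\pi_1e+\pi_2f)+\sum_{t\le3}\pi_tc_t,\qquad \pi=\operatorname{softmax}(k^\top e+b_1,\ k^\top f+b_2,\ 0),$$

and $W,w,k,c_t,b_1,b_2$ are arbitrary. Its risk is

$$\mathcal R(r)=\rho\,\mathbb T\phi(L-r)+(1-\rho)\,\mathbb F\phi(r-L).$$

**Lemma 1.** *Every model (1) satisfies $\mathcal E\ge(1-1/N)\inf_r\mathcal R(r)-O(L/N)$.*

*Proof.* Fix $x'$. Let $\bar\ell$ be the mean logit of the attributes other than $g(x')$, and write the logit of $g(x')$ as $\bar\ell+r$. As a function of $(e_x,e_y)$, $r$ is a readout. By Jensen's inequality, the log-partition function is at least $\bar\ell+\log(e^r+N-1)$.

The loss on a true example is therefore at least $\phi(L-r)$. The loss against a uniform attribute is at least

$$L+\phi(r-L)-r/N\ \ge\ (1-1/N)\big(L+\phi(r-L)\big),$$

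since $r\le L+\phi(r-L)$. Now average, using that $x'$ is independent of $(x,y)$ and the truth value. ∎

As $\mathcal R\ge0$, this gives the lower bound for $\kappa=\infty$. Appending independent coordinates to the embeddings only enlarges the class of readouts, so the case $\kappa=0$ follows from the case $\kappa>0$ by continuity of $R_\rho$.

In A.2–A.4 we therefore assume $0<\kappa<\infty$, so that $d\asymp N/L^2$. Set

$$\epsilon=L^{-1/4},\qquad \gamma=\frac{\log L}{L^2}\asymp\frac{d\log L}N,\qquad\text{so that }\epsilon\sqrt\gamma=o(1/L).$$

### A.2 Functions of a few projections

A *template* is a family of maps $\chi_\tau$ from $\mathbb R^{2p}$ to the unit disc of $\mathbb R^2$, or to $[-1,1]$, such that $(\tau,\xi)\mapsto\chi_\tau(\xi)$ is first-order definable in $(\mathbb R,+,\times,\exp)$. The formula, the number of real parameters $\tau$, and $p$ are all independent of $N$. A *lift* is a function

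$$\chi(e,f)=\chi_\tau(\Xi^\top e,\Xi^\top f),$$

where the *frame* $\Xi\in\mathbb R^{d\times p}$ has orthonormal columns.

We need one consequence of o-minimality (Wilkie, 1996; van den Dries, 1998, Ch. 3): the members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals.

**Lemma 2.** *For each template there is a deterministic set $\mathcal X$ of at most $e^{Cd\log L}$ lifts with the following property. Whp, every lift $\chi$ has some $\chi_0\in\mathcal X$ such that, for all $\mu\in\{\mathbb T,\mathbb F,\mathbb G\}$,*

$$\mu|\chi-\chi_0|\le C\gamma\qquad\text{and}\qquad|\mu\chi-\mathbb G\chi|\le C\sqrt\gamma .$$

*Proof.* Call a set *mixed* for $A$ if it meets both $A$ and its complement. We claim that, for $A$ in a definable family of subsets of $\mathbb R^q$, a grid with $n$ closed intervals per axis has $O(n^{q-1})$ mixed cells.

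For $q=1$ this is the fact just quoted. For $q>1$, write a cell as $I\times J$. Let $a$ be the left endpoint of $I$ and $b$ the lowest corner of $J$, and put $D_I=\{\xi':I\times\{\xi'\}\text{ is mixed for }A\}$. If the cell is mixed, then $\{a\}\times J$ is mixed, or $I\times\{b\}$ is mixed, or $J$ is mixed for $D_I$. The slices of $A$ and the sets $D_I$ form definable families. By induction, each alternative accounts for $O(n^{q-1})$ cells, which proves the claim.

Take $q=2p$ and grid $[-L,L]^q$ with $n=\lceil L^{q+4}\rceil$ and mesh $\delta=2L/n$. Consider the $O(L^2)$ superlevel sets of the coordinates of $\chi_\tau$ at levels in $L^{-2}\mathbb Z\cap[-2,2]$. Call a cell *bad* if it touches the boundary of the box, or touches a cell that is mixed for one of these sets. The *bad region* consists of the bad cells and the exterior of the box. Its Gaussian measure is at most

$$CL^2n^{q-1}\delta^q+Ce^{-L^2/2}\le CL^{-2}.$$

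On any other cell together with its neighbors, $\chi_\tau$ varies by $O(L^{-2})$.

The *profile* of $\tau$ lists the bad cells and the values at cell centers, rounded to $L^{-2}\mathbb Z$. There are at most $\exp(L^{O(1)})\le e^d$ profiles. Form $\mathcal X$ from one parameter per profile and a $(\delta/L)$-net of frames in Frobenius norm. It has the stated size.

Given $\chi$, choose $\chi_0$ with the same profile and the nearest frame. Let $\xi,\xi_0\in\mathbb R^q$ be the two projections of $(e,f)$. Then $|\chi-\chi_0|\le CL^{-2}$ unless $\|\xi-\xi_0\|>\delta$ or $\xi_0$ is in the bad region. Whp the empirical second-moment matrices of the $e_i$ and of the $f_i$ have norm at most 2. By Markov's inequality, the first exception then has $\mu$-measure at most $4L^{-2}$.

Following Hoeffding (1963), write $\mathbb F$ as an average over the $N$ cyclic shifts of the $f_j$. Each term has the law of $\mathbb T$, so by Jensen's inequality Bernstein's bound holds for $\mathbb F$ as it does for $\mathbb T$. A union bound over $\mathcal X$ shows that whp every bad region has $\mu$-measure $O(\gamma)$ and every $\chi_0$ has $|\mu\chi_0-\mathbb G\chi_0|\le C\sqrt\gamma$. Both assertions follow. ∎

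### A.3 Quadratic forms

Let $\mathcal M=\{M\succeq0:\operatorname{tr}M\le1,\ \|M\|_F\le\epsilon\}$ and $\|S\|_{\mathcal M}=\sup_{M\in\mathcal M}|\langle M,S\rangle|$.

**Lemma 3.** *Let $Z$ be a standard Gaussian matrix with $n$ rows and at most $d$ columns. Let $A$ be a fixed symmetric matrix and let $t\ge d$. With probability at least $1-2e^{-t}$,*

$$\|Z^\top AZ-(\operatorname{tr}A)I\|_{\mathcal M}\le(2\sqrt d+C)\|A\|_F+C\|A\|\big(d+\epsilon\sqrt{t(n+t)}\big).$$

*Proof.* We use Gordon's (1985) inequality in the following form (see Thrampoulidis et al., 2015). For finite families of unit vectors $a_i$, vectors $b_j$ and reals $\psi_{ij}$, and independent standard Gaussian vectors $\omega,\omega'$,

$$\Pr\Big(\max_i\min_j\,[b_j^\top Za_i+\psi_{ij}]>s\Big)\le2\Pr\Big(\max_i\min_j\,[b_j^\top\omega+\|b_j\|a_i^\top\omega'+\psi_{ij}]\ge s\Big).$$

It extends to compact index sets by continuity. Take $i=(a,y)$ with $\|a\|=1$ and $\|y\|\le r_1$, take $\|b\|\le r_2$, and put $\psi=y^\top Ay-b^\top y$. Letting $r_2\to\infty$ and then $r_1\to\infty$ gives

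$$\Pr\big(\lambda_{\max}(Z^\top AZ)>s\big)\le2\Pr\Big(\max_{\|y-\omega\|\le\|\omega'\|}y^\top Ay\ge s\Big).$$

The last maximum is at most $\omega^\top A\omega+2\|\omega'\|\|A\omega\|+\|A\|\|\omega'\|^2$. With probability at least $0.99$,

$$\omega^\top A\omega\le\operatorname{tr}A+C\|A\|_F,\qquad\|A\omega\|\le\|A\|_F+C\|A\|,\qquad\|\omega'\|\le\sqrt d+C.$$

Apply this to $A$ and $-A$, and use $\|\cdot\|_{\mathcal M}\le\|\cdot\|$. With probability at least $0.9$, the quantity in the lemma is at most $(2\sqrt d+C)\|A\|_F+Cd\|A\|$.

The gradient of $\langle M,Z^\top AZ\rangle$ is $2AZM$. So that quantity is $C\epsilon\|A\|\sqrt{n+t}$-Lipschitz on the convex set $\{\|Z\|\le C\sqrt{n+t}\}$, which has probability at least $1-e^{-t}$. Extend it to a Lipschitz function on all matrices and apply Gaussian concentration about the median. ∎

For a lift $\chi=(a,b)$ and $M\in\mathcal M$, define

$$\eta_{\chi,M}(e,f)=(ae+bf)^\top M(ae+bf)-(a^2+b^2)\operatorname{tr}M .$$

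The next lemma shows that token-dependent coefficients $a,b$ cannot improve on the spectral edge of $\Sigma$.

**Lemma 4.** *Fix a template. Whp, uniformly over its lifts $\chi$ and over $M\in\mathcal M$:*

*(a) $N^{-1}\sum_{i\in I}|\eta_{\chi,M}(e_i,f_i)|=o(1/L)$ for all $I$ with $|I|\le N(\log L)/L$;*

*(b) $|(\mathbb T-\mathbb F)\eta_{\chi,M}|\le\sqrt{2d/N}+o(1/L)$.*

*Proof.* (a) Put $Q(z)=z^\top Mz-\operatorname{tr}M$. Then

$$\eta_{\chi,M}=(a^2-ab)Q(e)+(b^2-ab)Q(f)+2ab\,Q\big((e+f)/\sqrt2\big).$$

So it suffices to treat $Q(z_i)$ for independent standard Gaussians $z_i$. Let $n=\lfloor N(\log L)/L\rfloor$. Apply Lemma 3 to every set of $n$ rows and every $A=\operatorname{diag}(\pm1)/N$, with $t=Cn\log L$ to allow a union bound. Uniformly in $I$ and $M$,

$$\frac1N\sum_{i\in I}|Q(z_i)|\le\frac{C(\sqrt{dn}+d+\epsilon n\log L)}N=o(1/L). \tag{2}$$

(b) **Reduction to $\mathcal X$.** With $\chi_0$ from Lemma 2,

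$$|\eta_{\chi,M}-\eta_{\chi_0,M}|\le C|\chi-\chi_0|\,\big(1+|Q(e)|+|Q(f)|\big).$$

Under $\mathbb T$ or $\mathbb F$, the mean of $|\chi-\chi_0||Q(e)|$ equals $N^{-1}\sum_iw_i|Q(e_i)|$ for some $w_i\in[0,2]$ with $\sum_iw_i\le C\gamma N\le2n$. This is $o(1/L)$ by (2), and likewise for $f$. It therefore suffices to prove (b) for a fixed $\chi\in\mathcal X$, with failure probability $O(e^{-t})$, where $t$ is a large multiple of $d\log L$.

**Matrix form.** Let $Z$ have rows $e_1,\dots,e_N,f_1,\dots,f_N$, and let $(a_{ij},b_{ij})=\chi(e_i,f_j)$. Let $\theta_{ij}\in\mathbb R^{2N}$ have entry $a_{ij}$ at $i$, entry $b_{ij}$ at $N+j$, and zeros elsewhere. Then $(\mathbb T-\mathbb F)\eta_{\chi,M}=\langle M,S\rangle$, where

$$S=Z^\top AZ-(\operatorname{tr}A)I,\qquad A=\frac1N\sum_i\theta_{ii}\theta_{ii}^\top-\frac1{N^2}\sum_{i,j}\theta_{ij}\theta_{ij}^\top .$$

By Cauchy–Schwarz, both terms of $A$ lie between $0$ and $I/N$. Hence $\|A\|\le1/N$. With $\bar a_i=N^{-1}\sum_ja_{ij}^2$ and $\bar b_i=N^{-1}\sum_jb_{ji}^2$,

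$$N\|A\|_F^2=\frac1N\sum_i\big[(a_{ii}^2-\bar a_i)^2+(b_{ii}^2-\bar b_i)^2+2a_{ii}^2b_{ii}^2\big]+O(1/N).$$

Put $\bar m=\mathbb G(a^2+b^2)$. Up to $O(N^{-1/2})$, the expectation of this average is

$$\mathbb G\big[(a^2+b^2)^2\big]-\mathbb G\big[\mathbb G(a^2\mid e)^2\big]-\mathbb G\big[\mathbb G(b^2\mid f)^2\big]\le\bar m-\frac{\bar m^2}2\le\frac12 .$$

Changing one pair $(e_i,f_i)$ changes the average by $O(1/N)$. By McDiarmid's inequality, $N\|A\|_F^2\le\frac12+o(1)$ with probability at least $1-e^{-t}$.

**The blocks of $S$.** Complete the frame of $\chi$ to an orthogonal matrix $[\Xi,\Xi_\perp]$. The matrix $A$ depends only on $Z\Xi$, which is independent of $Z\Xi_\perp$. Lemma 3 gives

$$\|\Xi_\perp^\top S\,\Xi_\perp\|_{\mathcal M}\le(1+o(1))\sqrt{2d/N}+C(d/N+\epsilon\sqrt\gamma)=\sqrt{2d/N}+o(1/L).$$

Compressing $M$ increases neither its trace nor its Frobenius norm, so this bounds the contribution of that block.

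Each of the $p^2$ entries of $\Xi^\top S\,\Xi$ is $\mathbb T-\mathbb F$ applied to a fixed function of bounded subexponential norm. It is $O(\sqrt\gamma)$ by Bernstein's inequality. The off-diagonal block is $(AZ\Xi)^\top Z\Xi_\perp$, and $\|AZ\Xi\|_F\le C/\sqrt N$. Conditioning on $Z\Xi$ shows that its Frobenius norm is $O(\sqrt{(d+t)/N})=O(\sqrt\gamma)$. All these estimates fail with probability $O(e^{-t})$. Since $\|M\|_F\le\epsilon$, these blocks contribute $O(\epsilon\sqrt\gamma)=o(1/L)$. ∎

### A.4 Proof of Theorem 1: lower bound

We work on the event that Lemmas 2 and 4 hold for the four templates used below. Since $R_\rho(\kappa)<1$, it suffices to consider a readout with $\mathcal R(r)\le1$. Put $u=r/L$. From $\phi(s)\ge s_+$ we get

$$\mathbb T(1-u)_+\le\frac1{\rho L},\qquad\mathbb F(u-1)_+\le\frac1{(1-\rho)L}. \tag{3}$$

**Step 1: the readout is nearly constant on Gaussian inputs.** Let $\Phi$ be the standard normal distribution function and let $\omega\sim\mathcal N(0,I_d)$. For every real $t$,

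$$2\Phi(tu)-1=\mathbb E_\omega\operatorname{sign}\langle tw/L+\omega,\,v\rangle .$$

The function $\operatorname{sign}\langle w',v\rangle$ depends on $e,f$ only through their projections on $k$ and $W^\top w'$. All such functions are lifts of one template. Lemma 2 gives

$$|\mu\Phi(tu)-\mathbb G\Phi(tu)|\le C\sqrt\gamma\qquad(\mu\in\{\mathbb T,\mathbb F\},\ t\in\mathbb R). \tag{4}$$

Let $X=\Phi(u)-\Phi(1)$. By (3), $\mathbb TX\ge-C/L$ and $\mathbb FX_+\le C/L$. By (4), $\mathbb FX\ge-C\sqrt\gamma$. Hence $\mathbb F|X|\le C\sqrt\gamma$, and so $\mathbb F\min(|u-1|,1)\le C\sqrt\gamma$.

Now take $\psi(u)=\Phi(2t_0u)-\Phi(t_0u)$ with $t_0=\sqrt{(2/3)\log2}$. It vanishes at $\pm\infty$ and has a unique, positive, nondegenerate maximum at $u=1$. Therefore

$$c\min\big((u-1)^2,1\big)\le\psi(1)-\psi(u)\le C\min(|u-1|,1).$$

Applying (4) to both terms of $\psi$ yields $\mathbb G\min((u-1)^2,1)\le C\sqrt\gamma$. By Markov's inequality,

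$$\mathbb G\big(|u-1|>L^{-1/3}\big)=o(1). \tag{5}$$

**Step 2: isolating the quadratic part.** Let $P$ be the orthogonal projection on $E=\operatorname{span}(k,W^\top w)$. Put

$$\xi=(Pe,Pf),\qquad z=(I-P)(\pi_1e+\pi_2f),\qquad M_1=(I-P)W^\top W(I-P),$$

and write $v=\bar v+Wz$. Then $\pi$, $\bar v$ and $\langle w,v\rangle=\langle w,\bar v\rangle$ are functions of $\xi$. Where $r>0$, put $\ell=L/\langle w,v\rangle$ and $\beta=\ell^2(\pi_1^2+\pi_2^2)$. Then

$$Y:=u^{-2}=\alpha+\big(\ell^2z^\top M_1z-\beta\operatorname{tr}M_1\big),\qquad\alpha:=\ell^2\big(\|\bar v\|^2+2\langle\bar v,Wz\rangle\big)+\beta\operatorname{tr}M_1 .$$

Let $\nu=\max(\operatorname{tr}M_1,\|M_1\|_F/\epsilon)$, so that $M_1=\nu M$ for some $M\in\mathcal M$. Define

$$\Omega=\{r>0,\ |\alpha-1|\le\epsilon,\ \nu\beta\le1+\epsilon\},\qquad\chi=\mathbf 1_\Omega\sqrt{\frac\nu{1+\epsilon}}\;\ell\,(\pi_1,\pi_2).$$

Then $|\chi|\le1$ and

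$$\mathbf 1_\Omega(Y-1)=\mathbf 1_\Omega(\alpha-1)+(1+\epsilon)\,\eta_{\chi,M}. \tag{6}$$

The vector $\bar v$ stays in $V=WE+\operatorname{span}(c_1,c_2,c_3)$. Thus $\alpha,\beta,\ell,\pi$ and the sign of $r$ depend only on the projections of $e,f$ on $E+W^\top V$, which has dimension at most 7. In these coordinates they are given by fixed formulas with a bounded number of real parameters. Counting $L,\epsilon,\nu$ among the parameters, we see that $\mathbf 1_\Omega$, $\mathbf 1_\Omega(\alpha-1)/\epsilon$ and $\chi$ are lifts of three fixed templates.

We claim that $\mathbb G(\Omega)=1-o(1)$. Given $\xi$ with $r>0$, the variable $Y-1$ is a Gaussian polynomial of degree at most two. Let $\sigma^2=\mathbb G[(Y-1)^2\mid\xi]$. By hypercontractivity, its conditional fourth moment is at most $81\sigma^4$. By Paley–Zygmund, $|Y-1|\ge\sigma/2$ with conditional probability at least $1/144$. So (5) implies that, with $\mathbb G$-probability $1-o(1)$, we have $r>0$ and $\sigma\le6L^{-1/3}=o(\epsilon)$.

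Given $\xi$, the variable $\alpha$ is affine in the centered Gaussian $z$, while $Y-\alpha$ is centered and even in $z$. Hence

$$\sigma^2=\mathbb G[(\alpha-1)^2\mid\xi]+2\beta^2\|M_1\|_F^2,\qquad\beta\operatorname{tr}M_1\le\mathbb G[Y\mid\xi]\le1+\sigma .$$

When $\sigma=o(\epsilon)$, these give $\nu\beta\le1+\epsilon$, and $|\alpha-1|\le\epsilon$ with conditional probability $1-o(1)$. This proves the claim. By Lemma 2, $\mathbb T(\Omega)$ and $\mathbb F(\Omega)$ are also $1-o(1)$.

Put $\tilde s=\frac L2(1-Y)$. Apply Lemma 2 to the first term on the right of (6), and Lemma 4(b) to the second:

$$(\mathbb T-\mathbb F)[\mathbf 1_\Omega\tilde s]\le\frac L2\Big(C\epsilon\sqrt\gamma+(1+\epsilon)\sqrt{2d/N}+o(1/L)\Big)=\kappa+o(1). \tag{7}$$

**Step 3: convexity.** Let $s_*$ attain $R_\rho(\kappa)$, and put $\lambda=\rho\phi'(-s_*-\kappa)=(1-\rho)\phi'(s_*)\in(0,\rho)$. The tangent lines at $s_*+\kappa$ and at $s_*$ give constants $A_T,A_F$ such that, for all $s$,

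$$\rho\phi(-s)\ge A_T-\lambda s,\qquad(1-\rho)\phi(s)\ge A_F+\lambda s,\qquad A_T+A_F=R_\rho(\kappa)+\lambda\kappa .$$

Take $s=r-L$. On $\Omega$ we have $\tilde s=s(u+1)/(2u^2)\le s$, so $(1-\rho)\phi(s)\ge A_F+\lambda\tilde s$.

For true pairs, let $I$ be the set of indices with $u<1-1/(\rho\log L)$. By (3), $|I|\le N(\log L)/L$. By (6) and Lemma 4(a), these indices contribute $o(1)$ to $\mathbb T[\mathbf 1_\Omega(1+|\tilde s|)]$. We claim that every other true pair in $\Omega$ satisfies

$$\rho\phi(-s)\ge A_T-\lambda\tilde s-o(1).$$

Fix a large constant $s_0$ and consider three cases.

- If $\tilde s\ge s_0$, the right side is negative.
- If $|\tilde s|\le s_0$, then $s=\tilde s+O(1/L)$, and the tangent bound applies.
- If $\tilde s\le-s_0$, then $u=1-o(1)$, so the left side is at least $\rho|s|=(\rho-o(1))|\tilde s|$. This suffices because $\lambda<\rho$.

Dropping the nonnegative loss on all remaining pairs and using (7),

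$$\mathcal R(r)\ge A_T+A_F-\lambda(\mathbb T-\mathbb F)[\mathbf 1_\Omega\tilde s]-o(1)\ge R_\rho(\kappa)-o(1).$$

Lemma 1 completes the lower bound. ∎

### A.5 Construction of the weights

**Lemma 5.** *Fix $\theta\in(0,1)$. Restrict the embeddings to their first $m$ coordinates, where $L\ll m\ll N$. Whp there are a matrix $B$ of rank at most $m/2$ and numbers $\mu_T,\mu_F\asymp\sqrt m$ such that*

$$1+(\theta-o(1))\sqrt{m/2N}\le\mu_F/\mu_T\le1+o(1),$$

*and every norm $n_{ij}=\|B(e_i+f_j)\|$ is within $D=C\sqrt L$ of $\mu_T$ if $i=j$, and of $\mu_F$ if $i\ne j$. The constants depend only on $\theta$.*

*Proof.* Let $X,X'$ have rows $e_i,f_i$, so that $\Sigma=(X^\top X'+X'^\top X)/2N$. Put $\lambda_*=\sqrt{2m/N}$. We can write $X^\top X'=(X^\top X)^{1/2}\Gamma$, where $\Gamma$ is a standard Gaussian $m\times m$ matrix. Since $\|X^\top X/N-I\|=o(1)$ whp,

$$\big\|\Sigma/\lambda_*-(\Gamma+\Gamma^\top)/\sqrt{8m}\big\|=o(1).$$

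By Wigner's theorem, the spectral distribution of $\Sigma/\lambda_*$ converges in probability to the semicircle law on $[-1,1]$.

Define $B=\psi_\theta(\Sigma/\lambda_*)$, where $\psi_\theta(t)=\min((-t-\theta)_+,1)$. Whp, $\operatorname{rank}B\le m/2$ and $\operatorname{tr}B^2\asymp m$. Also $\langle B^2,\Sigma\rangle$ lies between $-C\lambda_*\operatorname{tr}B^2$ and $-\theta\lambda_*\operatorname{tr}B^2$.

Set $\mu_T^2=\mathbb T\|B(e+f)\|^2$ and $\mu_F^2=\mathbb F\|B(e+f)\|^2$. With $\bar e,\bar f$ the sample means, whp

$$\mu_T^2=(2+o(1))\operatorname{tr}B^2,\qquad\mu_F^2-\mu_T^2=-2\langle B^2,\Sigma\rangle+2\bar e^\top B^2\bar f .$$

The last term is $O(m/N)=o(\lambda_*m)$. This proves the bounds on $\mu_F/\mu_T$.

For concentration, consider the set where $\|X\|,\|X'\|\le2\sqrt N$ and all rows have norm at most $2\sqrt m$. It has probability $1-o(1)$. A 1-Lipschitz scalar function acts 1-Lipschitzly on symmetric matrices in Frobenius norm. So on this set $B$ is a $(C/\sqrt m)$-Lipschitz function of $(X,X')$, and each $n_{ij}$ is $C$-Lipschitz.

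Replace each $n_{ij}$ by its largest $C$-Lipschitz extension. By symmetry under relabeling the facts, the mean of this extension depends only on whether $i=j$. Gaussian concentration and a union bound place all $n_{ij}$ within $C\sqrt L$ of these two means. Finally, $\mu_T$ is the root mean square of the diagonal values, and $\mu_F$ is within $O(\sqrt m/N)$ of that of the off-diagonal values. ∎

**Realization in the model.** Suppose $m\le d-3$ and $d/L^3\to\infty$. Let $q_1,q_2,q_3$ be the last three coordinate vectors. Compose $B$ with an isometry of its range so that it writes into the first $\lfloor m/2\rfloor$ coordinates, and pad it with zeros to size $d\times d$. Let $\Pi$ project on the coordinates other than these and the last three. For $\Lambda,\vartheta>0$, set

$$p_1=\Lambda^3q_1,\qquad p_2=0,\qquad p_3=\Lambda q_3,\qquad K=-\Lambda^{-3/2}q_3q_3^\top,\qquad W=2\Lambda^2B .$$

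The row of $U$ for attribute $g(a)$ is $\Lambda^2\vartheta\,\Pi e_a/\|\Pi e_a\|^2$. The row for each subject is $-\Lambda^2q_3$.

Keep the embeddings fixed and let $\Lambda\to\infty$. On the prefix $(i,g(j),x')$, the attention tends to $(\frac12,\frac12,0)$, and

$$v=e_{x'}+\Lambda q_3+\Lambda^2B\big(e_i+f_j+o(1)\big).$$

The subject logits therefore tend to $-\infty$, while

$$F_{g(a)}\to\frac\vartheta{n_{ij}}\cdot\frac{\langle\Pi e_a,\Pi e_{x'}\rangle}{\|\Pi e_a\|^2},\qquad\langle p_3,\mathsf N(v)\rangle\to\frac1{n_{ij}}. \tag{8}$$

The factor multiplying $\vartheta/n_{ij}$ equals 1 when $a=x'$. Since $\Pi$ is deterministic and has rank at least $(d-3)/2$, whp this factor is $O(\sqrt{L/d})=o(1/L)$ for all $a\ne x'$. There are finitely many prefixes, so a finite $\Lambda$ approximates these limits to any accuracy.

### A.6 Proof of Theorem 1: upper bound

Let $\kappa<\infty$. Take $m=d-3$ and $\vartheta=(L+s)\mu_F$, where $s$ attains $R_\rho(\theta\kappa)$. Since $LD/\sqrt m\to0$, Lemma 5 and (8) give the following logits.

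- If $y\ne g(x)$, the logit of $g(x')$ is $L+s+o(1)$.
- If $y=g(x)$, it lies between $L+s+\theta\kappa-o(1)$ and $2L$.
- All other attribute logits are $o(1)$.

True examples thus cost at most $\phi(-s-\theta\kappa)+o(1)$. False examples cost $\log N+\phi(s)+o(1)$ on average, since those with $y=g(x)$ by chance contribute $O(L/N)$. Hence $\mathcal E\le R_\rho(\theta\kappa)+o(1)$, and $\theta<1$ is arbitrary.

If $\kappa=\infty$, apply the same argument with $m=\lfloor2\kappa'^2N/L^2\rfloor$ for an arbitrarily large constant $\kappa'$. ∎

### A.7 Proof of Theorem 2

Take $\theta=\frac12$ and $m=\min(d-3,\lfloor N/L\rfloor)$. For large $N$ we have $m^2\ge C_0NL/2$. If $C_0$ is large enough, Lemma 5 gives

$$\mu_F-\mu_T\ge cm/\sqrt N\ge10D. \tag{9}$$

So every $n_{ii}$ is smaller than every $n_{jk}$ with $j\ne k$. Both properties now follow from (8), for any $\vartheta>0$ and large $\Lambda$.

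If $N/(d\log^2d)\to\infty$, then $\kappa=0$ and eventually $m=d-3$. The choice of $\vartheta$ in A.6 gives $\mathcal E\le H_2(\rho)+o(1)$, and Theorem 1 gives the matching lower bound. ∎

### A.8 Proof of Theorem 3

Use the first layer and the unembedding of A.7, with $\vartheta=3L\mu_T$. Before normalization, the first two positions hold

$$v_1=\Lambda^3q_1+e_i+2\Lambda^2Be_i,\qquad v_2=f_j+\Lambda^2B\big(e_i+f_j+o(1)\big).$$

Together with (8), this shows that, as $\Lambda\to\infty$,

$$\langle q_1,X_1+X_2+X_3\rangle\to1,\qquad\langle p_3,X_1+X_2+X_3\rangle\to1/n_{ij},\qquad\langle q_2,X_3\rangle\to0 .$$

Take $K'=0$ and $W'=(3\mu_T^2/D)\,q_2\,(p_3-q_1/\mu_T)^\top$. The second layer then normalizes the vector

$$X_3+(J_{ij}+o(1))\,q_2,\qquad J_{ij}=\frac{\mu_T}{n_{ij}}\cdot\frac{\mu_T-n_{ij}}D .$$

Since $Uq_2=0$, the limiting logits are those of (8) divided by $\sqrt{1+J_{ij}^2}$.

Now let $N\to\infty$. We have $n_{ij}/\mu_T\to1$ uniformly. Lemma 5 gives $|J_{ii}|\le1+o(1)$, and (9) gives $|J_{ij}|\ge9-o(1)$ for $i\ne j$. So the logit of $g(x')$ lies in $[2L,4L]$ when $y=g(x)$, and in $[0,L/2]$ otherwise. All other attribute logits are $o(1)$. True examples therefore cost $o(1)$, and false examples cost $\log N+o(1)$ on average. Hence $\mathcal E=o(1)$. ∎
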